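# Generative Conformal Prediction with Optimal Volume: A Sharp Threshold for the Number of Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is commonly turned into a prediction set by placing balls around its draws. We determine how many draws such a set needs in order to compete in volume with the smallest measurable set of the same conditional coverage. We treat every generator on $\mathbb R^d$ whose output contains independent Gaussian noise, and we measure its size by an effective number of components $N$. There is a sharp threshold at $N\varrho^d$ draws, where $\varrho=(\varphi^3e^{-1/\varphi})^{1/2}=1.511\ldots$ and $\varphi$ is the golden ratio. Above it, a procedure that only samples the generator loses a dimension-free factor in volume, for any fixed slack in coverage. Below it, every choice of radii can lose an exponential factor. Under a margin condition, a factor $1+\varepsilon$ with no slack takes $N(\Theta(1)/\varepsilon)^{d/4+O(1)}$ draws. The lower bounds also apply to methods that know the generator exactly.

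## 1 Introduction

Many models for a response $Y\in\mathbb R^d$ given an input $x$ can be sampled but not evaluated. The standard prediction set for such a generator $\Pi_x$ takes independent draws $\hat Y_1,\dots,\hat Y_M\sim\Pi_x$ and returns

$$S(r)=\bigcup_{i=1}^M \mathrm B(\hat Y_i,r_i). \tag{1}$$

Conformal calibration of the radii gives marginal coverage $1-\alpha$ (Vovk et al., 2005; Wang et al., 2023), but it says nothing about size. The natural benchmark for size is

$$V(\beta)=\inf\{\operatorname{vol}(A):\Pi_x(A)\ge\beta\}. \tag{2}$$

A ball around a typical draw is badly centered, and a constant factor lost in radius is an exponential factor lost in volume. Each draw also costs a call to the generator. How many calls are needed before (1) approaches (2)? To our knowledge, this has remained open even for a single Gaussian.

**Related work.** Wang et al. (2023) introduced (1) with a common radius, together with a variant that discards draws of low density. Plassier et al. (2024) fit an input-dependent radius on a second batch of draws and prove approximate conditional coverage. Zheng and Zhu (2024) allow different radii for different draws. Zheng and Zhu (2026) allocate a sampling budget across inputs. For generators supported on well-separated small balls, their volume bound uses balls of twice the radius. Gao et al. (2025) note the same factor $2^d$ for a ball centered at a sample point. They reduce it to $\exp(\tilde O(\sqrt d))$, relative to the best ball, by moving the center and returning an ellipsoid. Another line of work replaces (1) by level sets of a density estimate (Lei et al., 2013; Yang et al., 2026; Ohn, 2026). We know of no earlier bound on the number of draws that makes (1) competitive with (2) within a dimension-free factor, and of no lower bound valid for all radii.

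Our upper bounds use random coding (Shannon, 1959) with a codebook drawn from the source itself, a mismatch studied by Zamir and Rose (2001) and Dembo and Kontoyiannis (2002). The draws are reweighted by random priorities, much as in Li and El Gamal (2018). Coding theory counts balls, whereas we must control the volume of their union, and our best sets overlap heavily. The gain from letting balls cross the boundary of the target has an analogue for polytopes (Ludwig et al., 2006).

Our **contributions** are the following.

- We locate the threshold $N\varrho^d$ between exponential and dimension-free loss in volume, including the exact constant $\varrho$; see Theorem 3.2.
- We show that a factor $1+\varepsilon$ costs $N(\Theta(1)/\varepsilon)^{d/4+O(1)}$ draws; see Theorem 3.3. A common radius fixed in advance cannot achieve it with any number of draws; see Proposition 2.1.
- One sample-only procedure attains both upper bounds, and it can be conformalized; see Theorem 3.1.

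## 2 The framework

Volume statements concern one input at a time, so we write $\Pi$ for $\Pi_x$. We fix $\alpha\in(0,1)$. Balls are closed, and a ball of radius zero is empty. The analysis has four ingredients.

1. The generator is arbitrary up to a last Gaussian step.

   **H1.** $\Pi=\mu*\mathcal N(0,\sigma^2I_d)$ for some probability measure $\mu$ and some $\sigma>0$.

   This covers Gaussian decoders and mixture density networks whose covariances are at least $\sigma^2I_d$. It also covers diffusion samplers whose last step adds noise. The density $p$ is positive, real analytic and vanishes at infinity, so the sets $\{p=t\}$ are null. Hence for $\beta\in(0,1)$ there is a level $\tau_\beta$ with $\Pi(p\ge\tau_\beta)=\beta$, and $V(\beta)=\operatorname{vol}\{p\ge\tau_\beta\}$.

2. The *effective number of components* is

   $$N(\beta)=\max\big\{1,\ V(\beta)/(2\pi e\sigma^2)^{d/2}\big\}.$$

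   A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. By Chebyshev's inequality, a mixture of $K$ Gaussians with covariance $\sigma^2I_d$ therefore has $N(\beta)\le Ke^{C_\beta\sqrt d}$.

3. The best volume achievable with the given centers is the random variable

   $$W_M(\beta)=\inf\{\operatorname{vol}S(r):\ r\in[0,\infty)^M,\ \Pi(S(r))\ge\beta\}.$$

   A lower bound on $W_M$ applies to every method of the form (1). Such a method may discard draws, adapt each radius and know $\Pi$.

4. For a factor $1+\varepsilon$ we need a two-sided margin condition, of the kind used by Polonik (1995) and Lei et al. (2013). Set $\tau=\tau_{1-\alpha}$, $V^\star=V(1-\alpha)$ and $v(t)=\operatorname{vol}\{p\ge\tau e^{-t}\}/V^\star$.

   **H2.** There is $L\ge2$ such that $\tau V^\star\ge L^{-d}$ and, for all $t>0$,

   $$1+\frac{t\wedge1}{L}\le v(t)\le e^{Lt},\qquad 1-Lt\le v(-t)\le1-\frac{t\wedge1}{L}.$$

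   For $d\ge 2$, every nondegenerate Gaussian satisfies H2 with $L$ depending only on $\alpha$; see Appendix A.5.

**A common radius is not enough.** The simplest generator already shows why we let the radii differ.

**Proposition 2.1.** *There are $c>0$ and $d_0$, depending only on $\alpha$, with the following property. Let $d\ge d_0$, $\Pi=\mathcal N(0,I_d)$ and $M\ge1$. If all radii equal one deterministic number and $\mathbb E\,\Pi(S(r))\ge1-\alpha$, then $\mathbb E\operatorname{vol}S(r)\ge c\sqrt d\,V^\star$.*

The proof is in Appendix A.5.

**The procedure.** We fit all radii by empirical volume minimization (Scott and Nowak, 2006). The use of a second batch of draws and the division of the score by a fitted radius are taken from Plassier et al. (2024). Below, $C_0$ is the absolute constant of Lemma A.1.

> **Algorithm 1.** Input: $x$, an integer $M$ and a tolerance $\delta\in(0,\alpha/2]$.
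>
> 1. Draw $M$ centers and a second batch of $m=\lceil C_0M/\delta^2\rceil$ points from $\Pi_x$.
> 2. Choose $\hat r$ minimizing $\operatorname{vol}S(r)$ among the sets that contain at least a fraction $1-\alpha+2\delta$ of the second batch.
> 3. Return $\hat S(x)=S(\hat r)$ and the score $T(x,y)=\min_{i:\hat r_i>0}\|y-\hat Y_i\|/\hat r_i$.

The minimum exists, because each radius can be restricted to zero and the distances to the second batch.

Given real calibration pairs $(X_k,Y_k)_{k\le n}$, run the algorithm independently at every input. Let $\hat q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the values $T(X_1,Y_1),\dots,T(X_n,Y_n),\infty$. The conformal set is $\mathcal C(x)=\{y:T(x,y)\le\max(1,\hat q)\}$.

## 3 Theoretical Guarantees

We start with validity, which needs neither H1 nor H2. The real pairs are i.i.d., and $\mathrm{tv}(x)$ is the total variation distance between $\mathrm P_{Y\mid X=x}$ and $\Pi_x$. Throughout, $\eta\in(0,1/2]$.

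**Theorem 3.1.** *Let $M\ge\log(2/\eta)$. Then $\mathbb P(Y_{n+1}\in\mathcal C(X_{n+1}))\ge1-\alpha$, and*

$$\mathbb P(Y_{n+1}\in\mathcal C(x)\mid X_{n+1}=x)\ge1-\alpha+\delta-\eta-\mathrm{tv}(x).$$

*If $\eta+\mathbb E\,\mathrm{tv}(X)\le\delta/2$ and $n\ge4/\delta$, then $\mathcal C=\hat S$ with probability at least $1-e^{-n\delta^2/8}$.*

The proof is in Appendix A.1.

We now turn to volume. Let $\Pi_{K,\Delta}$ be any uniform mixture of $K$ standard Gaussians whose means are at mutual distance at least $\Delta$. Set

$$\varphi=\frac{1+\sqrt5}{2},\qquad\varrho=\big(\varphi^3e^{-1/\varphi}\big)^{1/2}.$$

As in Gao et al. (2025), we first compare with a set of slightly higher coverage.

**Theorem 3.2 (threshold).** *Let $\gamma\in(0,\alpha)$.*

*(i) Assume H1. There is $C$, depending only on $\gamma$, such that if*

$$M\ge N(1-\alpha+\gamma)\,\varrho^d\,e^{C\sqrt d}\log(2/\eta)$$

*and $\delta=\gamma/12$, then with probability at least $1-\eta$,*

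$$\Pi(\hat S)\ge1-\alpha\quad\text{and}\quad\operatorname{vol}(\hat S)\le\frac{16\log(32/\gamma)}{\gamma}\,V(1-\alpha+\gamma).$$

*(ii) Let $0<\varrho'<\varrho$. There are $c>0$ and $d_0$, depending only on $(\varrho',\alpha,\gamma,\eta)$, with the following property. If $d\ge d_0$, $K\ge1$, $M\le K\varrho'^{\,d}$ and $\Delta$ is large enough, then for $\Pi=\Pi_{K,\Delta}$, with probability at least $1-\eta$,*

$$W_M(1-\alpha)\ge e^{cd}\,V(1-\alpha+\gamma).$$

The second batch in (i) has size $O(M/\gamma^2)$, and $N(1-\alpha+\gamma)\le Ke^{O(\sqrt d)}$ in (ii). The worst-case total number of draws is therefore $N\varrho^de^{o(d)}$.

To see where $\varrho$ comes from, take $\Pi=\mathcal N(0,I_d)$. A ball of squared radius $Dd$ wastes little volume when its center has squared norm $(1-D)d$. About $D^{-d/2}$ such balls are needed. A draw has so small a norm with probability about $((1-D)e^D)^{d/2}$. The product $D(1-D)e^D$ is largest at $D=1/\varphi$, where it equals $\varrho^{-2}$.

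The next result removes both the slack and the constant factor.

**Theorem 3.3 (factor $1+\varepsilon$).** *Let $\varepsilon\in(0,1)$.*

*(i) Assume H1–H2. There are $C$, depending only on $L$, and a choice of $(M,\delta)$ with*

$$M+m\le N(1-\alpha)\,(C/\varepsilon)^{d/4+3}\log(2/\eta),$$

*such that with probability at least $1-\eta$, $\Pi(\hat S)\ge1-\alpha$ and $\operatorname{vol}(\hat S)\le(1+\varepsilon)V^\star$.*

*(ii) There is $c>0$, depending only on $(\alpha,\eta)$, with the following property. If $d\ge3$, $K\ge1$, $\varepsilon\le c$,*

$$M\le K(c/\varepsilon)^{(d-1)/4}$$

*and $\Delta$ is large enough, then for $\Pi=\Pi_{K,\Delta}$ we have $W_M(1-\alpha)>(1+\varepsilon)V^\star$ with probability at least $1-\eta$. This generator satisfies H2 with $L$ depending only on $\alpha$.*

The upper bounds are proved in Appendices A.2 and A.3. Every integer power $p^\kappa$ is again a mixture of Gaussian kernels. This lets us choose radii so that $y$ is covered with probability about $1-\exp(-(p(y)/\theta)^\kappa)$, for any prescribed level $\theta$. As $\kappa$ grows, this approaches the indicator of a level set. The excess volume is of order $\kappa^{-2}$, and the number of draws grows like $\kappa^{d/2}$.

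The lower bounds are proved in Appendix A.4. Both rest on the fact that a union of spherical caps cannot shrink faster than its fastest-shrinking member.

## 4 Conclusion

Unions of balls around generated samples can be volume optimal, provided that each ball has its own radius. For generators with Gaussian output noise, the worst-case cost is $\varrho^{d+o(d)}$ draws per effective component for a constant factor. For a factor $1+\varepsilon$, it is $(\Theta(1)/\varepsilon)^{d/4+O(1)}$.

These results count calls to the generator. We do not claim that the minimization in Algorithm 1 runs in time polynomial in $M$. The exponents in Theorem 3.3 differ by an additive constant, which matters in small dimension.

## A Proofs and Additional Results

By scaling, we take $\sigma=1$. We write $g_s$ for the density of $\mathcal N(0,sI_d)$, $g=g_1$, and $G$ for a standard Gaussian vector with law $\mathsf G$. For any density $p$ with law $\Pi$, any level set $H=\{p\ge\tau\}$ and any $S$ of finite volume,

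$$\operatorname{vol}(S)-\operatorname{vol}(H)=\frac{\Pi(S)-\Pi(H)}{\tau}+\int_{S\triangle H}\Big|\frac p\tau-1\Big|. \tag{3}$$

This follows by integrating $1-p/\tau$ over $S$ and over $H$.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *There is an absolute constant $C_0$ such that, if $M\ge\log(2/\eta)$, then with probability at least $1-\eta/2$,*

$$\Pi(\hat S)\ge1-\alpha+\delta\quad\text{and}\quad\operatorname{vol}(\hat S)\le W_M(1-\alpha+3\delta).$$

*Proof.* Fix the centers. Given $M+1$ points, mark for each center one nearest point. Some point is unmarked, and any $S(r)$ containing it also contains a marked point. So the class $\{S(r)\}$ has VC dimension at most $M$.

For such a class, empirical and true probabilities differ uniformly by at most $C\sqrt{(M+\log(2/\eta))/m}$ with probability at least $1-\eta/2$ (Devroye and Lugosi, 2001, Chapters 3–4). This is at most $\delta$ when $C_0$ is large. On this event, the first claim holds. Every $S(r)$ of probability at least $1-\alpha+3\delta$ is then feasible, which gives the second. ∎

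*Proof of Theorem 3.1.* The $n+1$ scores are i.i.d., so the usual rank argument gives marginal coverage. The conditional bound follows from $\mathcal C(x)\supseteq\hat S(x)$ and Lemma A.1.

Under the last assumptions, each calibration score is at most $1$ with probability at least $1-\alpha+\delta/2$. If $\hat q>1$, fewer than $(1-\alpha)(n+1)\le n(1-\alpha+\delta/4)$ scores are at most $1$. Hoeffding's inequality bounds the probability of this by $e^{-n\delta^2/8}$. ∎

### A.2 Random radii

Fix an integer $\kappa\ge1$ and $D\in(0,1)$, and set $\nu=D(1-D)/\kappa$. Define

$$R(\zeta,u)=g_\nu(u-D\zeta)\exp\big(\|u\|^2/2-\langle\zeta,u\rangle\big).$$

Since $\nu\le D\le1$, we have $\|u-D\zeta\|^2/\nu\ge\|u-D\zeta\|^2/D\ge\|u\|^2-2\langle\zeta,u\rangle$. Therefore

$$R\le(2\pi\nu)^{-d/2}. \tag{4}$$

For $y\in\mathbb R^d$, let $\mu_y(dz)=g(y-z)\mu(dz)/p(y)$. Draw $z_1,\dots,z_\kappa$ independently from $\mu_y$. Let $\bar z$ be their mean and $\zeta=\bar z-y$. With $G$ independent of these, define for $A>0$

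$$q_A(y)=\mathbb P\big(R(\zeta,D\zeta+\sqrt\nu\,G)\le A\big).$$

**Lemma A.2.** *Assume H1. Given $M$ draws and auxiliary randomness, there are sets $(S_\theta)_{\theta>0}$ of the form (1), with radii continuous and nonincreasing in $\theta$, such that the following holds. For all $y$, $\theta$ and $A$, with $\lambda=(p(y)/\theta)^\kappa$,*

$$\mathbb P(y\in S_\theta)\le\lambda,\qquad\mathbb P(y\notin S_\theta)\le\exp\Big(-q_A(y)\min\Big\{\lambda,\frac{Mp(y)}A\Big\}\Big).$$

*Proof.* **Step 1: A representation of $p^\kappa$.** Completing the square gives $\prod_l g(y-z_l)=\chi(z)\,g_{1/\kappa}(y-\bar z)$, where $\chi$ is positive, bounded and independent of $y$. Define

$$f(a)=\int\chi(z)\,g_{(1-D)/\kappa}(a-\bar z)\,\mu^{\otimes\kappa}(dz),\qquad\pi_y(a)=\frac{f(a)\,g_{D/\kappa}(y-a)}{p(y)^\kappa}.$$

With $u=a-y$, the Gaussian conditioning formula reads

$$g_{(1-D)/\kappa}(a-\bar z)\,g_{D/\kappa}(y-a)=g_{1/\kappa}(y-\bar z)\,g_\nu(u-D\zeta).$$

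Hence $\pi_y(a)=\int g_\nu(u-D\zeta)\,\mu_y^{\otimes\kappa}(dz)$, which is a probability density in $a$.

**Step 2: Comparison with $p$.** Let $\pi'_y(a)$ be the last integral restricted to $\{R(\zeta,u)\le A\}$. Then $\pi'_y\le\pi_y$ and $\int\pi'_y=q_A(y)$. By the definition of $R$ and convexity of the exponential,

$$\pi'_y(a)\le A\int e^{\langle\zeta,u\rangle-\|u\|^2/2}\,d\mu_y^{\otimes\kappa}\le A\int e^{\langle z-y,u\rangle-\|u\|^2/2}\,\mu_y(dz)=A\,\frac{p(a)}{p(y)}. \tag{5}$$

**Step 3: The radii.** Let $U_i$ be independent and uniform on $(0,1)$. The $i$-th ball is

$$\{y:\ f(\hat Y_i)\,g_{D/\kappa}(y-\hat Y_i)\ge\theta^\kappa MU_i\,p(\hat Y_i)\}.$$

Its radius, taken as zero when the set is empty, is continuous and nonincreasing in $\theta$. The balls are independent, and the expected number of them containing $y$ is

$$\int\min\{Mp(a),\lambda\pi_y(a)\}\,da.$$

This is at most $\lambda$. By (5), it is at least $q_A(y)\min\{\lambda,Mp(y)/A\}$. The union bound and the inequality $1-t\le e^{-t}$ conclude. ∎

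We will use one more observation. Suppose that $W_{M_0}(\beta)\le b$ with probability at least $1/2$. Split the draws into independent groups and give zero radius to all groups but one. This shows that

$$\mathbb P(W_M(\beta)\le b)\ge1-\eta/2\qquad\text{whenever }M\ge M_0\lceil\log_2(2/\eta)\rceil. \tag{6}$$

### A.3 Proofs of the upper bounds

*Proof of Theorem 3.2(i).* Take $\kappa=1$ and $D=1/\varphi$. Then $\nu=\varphi^{-3}$, $D^2+\nu=D$ and $\nu e^D=\varrho^{-2}$.

When $y$ is itself drawn from $\Pi$, the vector $\zeta=z_1-y$ is standard Gaussian. With $u=D\zeta+\sqrt\nu G$,

$$\log R=-\tfrac d2\log(2\pi\nu)-\tfrac12\|G\|^2+\tfrac12\|u\|^2-\langle\zeta,u\rangle.$$

This is a sum of $d$ i.i.d. terms of finite variance, and its mean is $-\frac d2\log(2\pi e\,\nu e^D)$. Set

$$A=(2\pi e)^{-d/2}\varrho^d\,e^{C'\sqrt d}.$$

For $C'=C'(\gamma)$ large, Chebyshev's inequality gives $\int(1-q_A)\,d\Pi\le\gamma/64$. Thus $\Pi(q_A<1/2)\le\gamma/32$.

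Let $\tau'=\tau_{1-\alpha+\gamma/2}$ and $V=V(1-\alpha+\gamma)$. The optimal set of coverage $1-\alpha+\gamma$ carries mass $\gamma/2$ in $\{p<\tau'\}$, so $1/\tau'\le2V/\gamma$. Apply Lemma A.2 with $M_0$ draws, where

$$\Lambda=2\log(32/\gamma),\qquad\theta=\tau'/\Lambda,\qquad M_0=\lceil\Lambda A/\tau'\rceil.$$

It gives

$$\mathbb E\operatorname{vol}(S_\theta)\le\frac1\theta\le\frac{2\Lambda V}\gamma,\qquad\mathbb E\,\Pi(\{p\ge\tau'\}\setminus S_\theta)\le\frac\gamma{32}+e^{-\Lambda/2}=\frac\gamma{16}.$$

With probability at least $1/2$, neither quantity exceeds four times its bound. In that case $W_{M_0}(1-\alpha+\gamma/4)\le8\Lambda V/\gamma$. Moreover,

$$M_0\le1+(2\Lambda/\gamma)\,N(1-\alpha+\gamma)\,\varrho^de^{C'\sqrt d}.$$

Now apply (6) and Lemma A.1. ∎

*Proof of Theorem 3.3(i).* **Step 1: Parameters.** Let $h\le1/L$ and $B\ge3$ be chosen below. Take

$$\kappa=\lceil B/h\rceil,\quad D=\tfrac12,\quad A=(2\kappa/\pi)^{d/2},\quad\Lambda=B+\log(L^d/h^2),\quad M_0=\lceil e\Lambda A/\tau\rceil.$$

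By (4), $q_A\equiv1$. Let $\ell=\log(\tau/p)$ and $H=\{\ell\le0\}$. Write $S^t=S_{\tau e^{-t}}$ for the sets of Lemma A.2 built from $M_0$ draws. They increase with $t$, and $\lambda=e^{\kappa(t-\ell(y))}$. By H2,

$$\operatorname{vol}\{|\ell|\le s\}\le2Ls\,e^{Ls}\,V^\star\qquad(s>0). \tag{7}$$

**Step 2: Errors away from the level.** For $t=\pm2h$, define

$$E^t=\big(S^t\cap\{\ell>t+h\}\big)\cup\big(\{\ell<t-h\}\setminus S^t\big),\qquad\omega=\frac p\tau+\frac1h\Big|\frac p\tau-1\Big|.$$

Consider the band $jh<|\ell-t|\le(j+1)h$, with $j\ge1$. On it, Lemma A.2 and $e^{-\lambda}\le1/\lambda$ give

$$\mathbb P(y\in E^t)\le e^{-Bj}+e^{-\Lambda}\mathbf 1\{\ell(y)<1\}.$$

On the same band, $|\ell|\le(j+3)h$, so $\omega\le(j+4)e^{j+3}$. By (7), the band has volume at most $2Lh(j+3)e^{j+3}V^\star$. On $\{\ell<1\}$ we have $\omega\le3p/(\tau h)$, whose integral is at most $3L^dV^\star/h$. Summing over $j$ yields

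$$\mathbb E\int_{E^t}\omega\le C_1Lhe^{-B}V^\star,$$

with $C_1$ absolute. Choose $B=B(L)$ so that this is at most $hV^\star/(32L)$. With probability at least $1/2$,

$$\int_{E^t}\omega\le\frac{hV^\star}{8L}\qquad\text{for both }t=\pm2h. \tag{8}$$

We work on this event.

**Step 3: Coverage.** We have $S^{2h}\supseteq\{\ell<h\}\setminus E^{2h}$ and $S^{-2h}\subseteq\{\ell\le-h\}\cup E^{-2h}$. By H2, (8) and $h\le1/2$,

$$\Pi(S^{2h})\ge1-\alpha+\frac{\tau hV^\star}L\Big(e^{-h}-\frac18\Big)\ge1-\alpha+\frac{\tau hV^\star}{4L},\qquad\Pi(S^{-2h})<1-\alpha.$$

Set $\delta=h^2L^{-d-1}/12$, so that $3\delta\le\tau h^2V^\star/(4L)$. By continuity, some $t\in[-2h,2h]$ satisfies $\Pi(S^t)=1-\alpha+3\delta$.

**Step 4: Volume.** The sets are nested, so

$$S^t\triangle H\subseteq\{|\ell|\le3h\}\cup E^{2h}\cup E^{-2h}.$$

By (3), (7) and (8),

$$\frac{\operatorname{vol}(S^t)}{V^\star}-1\le\frac{h^2}{4L}+3he^{3h}\cdot6Lhe^{3Lh}+\frac{h^2}{4L}\le C_2Lh^2,$$

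with $C_2\ge1$ absolute. Take $h=\sqrt{\varepsilon/C_2}/L$. Then $W_{M_0}(1-\alpha+3\delta)\le(1+\varepsilon)V^\star$ with probability at least $1/2$.

It remains to count the draws. With constants depending only on $L$, we have $\kappa\le C/\sqrt\varepsilon$ and $1/\tau\le L^d(2\pi e)^{d/2}N(1-\alpha)$. Hence

$$M_0\le N(1-\alpha)(C/\varepsilon)^{d/4}\log(e/\varepsilon),\qquad\delta^{-2}\le C^d\varepsilon^{-2}.$$

Take $M=M_0\lceil\log_2(2/\eta)\rceil$ and apply (6) and Lemma A.1. ∎

### A.4 Proofs of the lower bounds

The next lemma is a spherical counterpart of Kneser's (1951) inequality for parallel sets. Its proof uses disjoint cones over the exposed boundary, as in Nazarov (2003).

**Lemma A.3.** *Let $d\ge3$, and let $e_1,\dots,e_k$ be pairwise nonparallel unit vectors. Let $F(x)$ be the normalized measure of the union of the spherical caps with centers $e_i$ and normalized measures $x_i\in[0,1]$. Then $F(tx)\ge tF(x)$ for $t\in[0,1]$.*

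*Proof.* By continuity, assume $x\in(0,1)^k$. Polar coordinates around $e_i$ show that $\partial_iF$ is the fraction of the boundary of cap $i$ lying outside the other caps. Two such boundaries meet in a relatively null set. This fraction is therefore continuous in $x$, and $F$ is $C^1$.

The geodesic segments from $e_i$ to its uncovered boundary points fill a subset of cap $i$ of measure $x_i\partial_iF$. These subsets are disjoint. Indeed, suppose that $z$ lies on $[e_i,b_i]$ and on $[e_j,b_j]$, with $\operatorname{dist}(z,b_i)\le\operatorname{dist}(z,b_j)$. Then $\operatorname{dist}(e_j,b_i)\le\operatorname{dist}(e_j,b_j)$, so cap $j$ covers $b_i$, a contradiction.

Thus $\sum_ix_i\partial_iF\le F$, and $t\mapsto F(tx)/t$ is nonincreasing. ∎

**Caps.** The ball $\mathrm B(a,r)$ meets the sphere of radius $s$ about the origin in a cap of normalized measure $\Phi(u(s))$. Here

$$u(s)=\frac{s^2+\|a\|^2-r^2}{2s\|a\|},$$

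and $\Phi(u)$ is the probability that the first coordinate of a uniform unit vector is at least $u$. We use the standard estimate

$$(2\pi d)^{-1/2}(1-u_+^2)_+^{(d-1)/2}\le\Phi(u)\le(1-u_+^2)_+^{(d-1)/2}. \tag{9}$$

We also need

$$-\frac{\Phi'(u)}{\Phi(u)}\le\frac d{1-u_+^2}\qquad\text{for almost every }u<1. \tag{10}$$

To see this, note that on $[-1,1]$, $\Phi(u)$ is proportional to $\int_u^1(1-z^2)^{(d-3)/2}dz$. Inserting the factor $z_+$ bounds this integral below by $(1-u_+^2)^{(d-1)/2}/(d-1)$.

**Reduction to separate components.** Let $z_1,\dots,z_K$ be the means of $\Pi_{K,\Delta}$, and write $\hat Y_i=z_{J_i}+G_i$. The $G_i$ are almost surely pairwise nonparallel. For large $\Delta$, we have $\max_i\|G_i\|\le\Delta/8$ with probability at least $1-\eta/2$.

If some radius exceeds $\Delta/8$, that ball alone exceeds both claimed lower bounds when $\Delta$ is large. Otherwise, put $S_j=\bigcup_{i:J_i=j}\mathrm B(G_i,r_i)$. The sets $z_j+S_j$ are disjoint, and

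$$\operatorname{vol}S(r)=\sum_j\operatorname{vol}(S_j),\qquad\Pi(S(r))\le\frac1K\sum_j\mathsf G(S_j)+\mathbb P(\|G\|>\Delta/2). \tag{11}$$

Also $V(\beta)\le KV_0(\beta)$, where $V_0$ is the benchmark (2) for $\mathsf G$.

*Proof of Theorem 3.2(ii).* Fix $\xi\in(0,1)$ with $\varrho'e^{\varphi\xi}<\varrho$. The shell $\Sigma=\{y:|\|y\|^2-d|\le d^{2/3}\}$ has Gaussian mass $1-o(1)$ as $d\to\infty$. On it, $g\le(2\pi e)^{-d/2}e^{d^{2/3}/2}$.

Call $\mathrm B(a,r)$ *protruding* if $\|a\|^2\le4d$ and $\|a\|^2+r^2>(1+2\xi)d$.

**Step 1: The other balls cover little.** A ball that is not protruding has Gaussian mass in $\Sigma$ at most

$$\psi(a)=e^{d^{2/3}/2}\big(1+2\xi-\|a\|^2/d\big)_+^{d/2}+\mathbf 1\{\|a\|^2>4d\}.$$

We use $t_+\le\varphi^{-1}e^{\varphi t-1}$ and $\mathbb Ee^{-\varphi\|G\|^2/2}=(1+\varphi)^{-d/2}$. Since $1+\varphi=\varphi^2$ and $\varphi-1=1/\varphi$, they give

$$\mathbb E\big(1+2\xi-\|G\|^2/d\big)_+^{d/2}\le\varrho^{-d}e^{\varphi\xi d}.$$

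Chernoff's bound gives $\mathbb P(\|G\|^2>4d)\le(4e^{-3})^{d/2}\le\varrho^{-d}$. Hence $Z=K^{-1}\sum_i\psi(G_i)$ has mean $o(1)$. For large $d$, we have $Z\le(1-\alpha)/4$ with probability at least $1-\eta/2$. This event does not involve the radii.

**Step 2: Protruding balls waste volume.** For such a ball, define

$$Q(s^2)=s^2\big(1-u(s)_+^2\big)=s^2-\frac{(s^2+\|a\|^2-r^2)_+^2}{4\|a\|^2}.$$

For $s^2\le(1+\xi)d$,

$$Q'(s^2)=\min\Big\{1,\frac{\|a\|^2+r^2-s^2}{2\|a\|^2}\Big\}\ge\frac\xi8.$$

Let $s$ be a radius of the shell $\Sigma$, and put $s'^2=s^2+\xi d/2$. For large $d$, we have $s'^2\le(1+\xi)d$ and $Q(s^2)\le2d$. Hence $Q(s'^2)\ge(1+\xi^2/32)Q(s^2)$ whenever $Q(s^2)>0$.

By (9), the cap at radius $s'$ has normalized measure at least $t$ times that at radius $s$, where

$$t=(2\pi d)^{-1/2}\Big[\Big(1+\frac{\xi^2}{32}\Big)\frac{s^2}{s'^2}\Big]^{(d-1)/2}\le1.$$

Let $S'_j$ be the union of the protruding balls of $S_j$. By Lemma A.3, the same inequality holds for the fractions of the two spheres covered by $S'_j$. Integrating over $s$, with $ds'/ds\ge1/2$, we obtain

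$$\operatorname{vol}(S_j)\ge\tfrac12(2\pi d)^{-1/2}(1+\xi^2/32)^{(d-1)/2}\operatorname{vol}(S'_j\cap\Sigma).$$

**Step 3: Combination.** By (11) and the two steps, there is $c'=c'(\xi)>0$ such that, for all radii at most $\Delta/8$,

$$\Pi(S(r))\le o(1)+\mathbb P(\|G\|>\Delta/2)+Z+\frac{e^{-c'd}\operatorname{vol}S(r)}{K(2\pi e)^{d/2}}.$$

For large $d$ and $\Delta$, coverage $1-\alpha$ thus forces $\operatorname{vol}S(r)\ge\frac{1-\alpha}2e^{c'd}K(2\pi e)^{d/2}$. Since $V(1-\alpha+\gamma)\le K(2\pi e)^{d/2}e^{O(\sqrt d)}$, the claim follows. ∎

*Proof of Theorem 3.3(ii).* Let $\mathrm B(0,\rho)$ have Gaussian mass $1-\alpha$. Write $V_0$ for its volume and $\tau_0$ for the value of $g$ on its boundary. The ratio $\rho^2/d$ lies between two positive constants depending only on $\alpha$. For $w\in(0,1/2]$, consider

$$s\in I=[\rho(1-2w/d),\ \rho(1-w/d)],\qquad s'=s+3w\rho/d.$$

**Step 1: A cap is small or it shrinks slowly.** Fix a ball $\mathrm B(a,r)$ and set $b(a)=1+\rho/\|a\|$. The identity $u(s')=\frac s{s'}u(s)+\frac{s'^2-s^2}{2s'\|a\|}$ gives

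$$u(s')\le\max\{u(s),-1\}+3wb(a)/d.$$

Suppose that $1-u(s)_+^2\ge12wb(a)$. Since $d\ge3$, the quantity $1-u_+^2$ stays at least $10wb(a)$ over this increment. By (10), $\Phi(u(s'))\ge e^{-3/10}\Phi(u(s))\ge\Phi(u(s))/2$.

Otherwise, (9) gives

$$\Phi(u(s))\le\psi(a):=(12wb(a))^{(d-1)/2}.$$

**Step 2: Small caps cover little.** For $k=(d-1)/2$,

$$\mathbb E\|G\|^{-k}=2^{-k/2}\,\frac{\Gamma((d-k)/2)}{\Gamma(d/2)}\le(C/d)^{k/2}.$$

Thus $Z=K^{-1}\sum_i\psi(G_i)$ has mean at most $(M/K)(C_\alpha w)^{(d-1)/2}$. If

$$(M/K)(C_\alpha w)^{(d-1)/2}\le\eta/4, \tag{12}$$

then $Z\le1/2$ with probability at least $1-\eta/2$.

Let $\bar F(s)$ be the average over $j$ of the fraction of the sphere of radius $s$ covered by $S_j$. On the event $Z\le1/2$, Step 1 and Lemma A.3 give $\bar F(s')\ge(\bar F(s)-1/2)/2$. Therefore, whatever the radii,

$$\big(1-\bar F(s)\big)+\bar F(s')\ge1/4\qquad(s\in I).$$

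**Step 3: Combination.** At radii $s$ and $s'$, we have $|g/\tau_0-1|\ge c_\alpha w$. Both spheres have area at least $dV_0/(e\rho)$, and $I$ has length $w\rho/d$. Hence

$$\frac1K\sum_j\int_{S_j\triangle\mathrm B(0,\rho)}\Big|\frac g{\tau_0}-1\Big|\ge c_1w^2V_0,$$

with $c_1=c_1(\alpha)>0$. Apply (3) to each $S_j$ and use (11). Coverage $1-\alpha$ then forces

$$\frac{\operatorname{vol}S(r)}K\ge(1+c_1w^2)V_0-\frac{\mathbb P(\|G\|>\Delta/2)}{\tau_0}.$$

Take $w=\sqrt{2\varepsilon/c_1}$. If the constant $c$ of the theorem is small enough, then $w\le1/2$ and (12) holds. For large $\Delta$, we obtain $\operatorname{vol}S(r)\ge(1+3\varepsilon/2)KV_0\ge(1+3\varepsilon/2)V^\star$. Assumption H2 is verified below. ∎

### A.5 Additional results

**Verification of H2.** The quantities in H2 are invariant under affine maps. For a Gaussian, with $\rho$ as above,

$$v(t)=(1+2t/\rho^2)_+^{d/2},\qquad\tau_0V_0=\frac{(\rho^2/2)^{d/2}e^{-\rho^2/2}}{\Gamma(d/2+1)}. \tag{13}$$

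With $b=d/\rho^2$ and $d\ge2$, we have $1+bt\le v(t)\le e^{bt}$ for all real $t$. The number $b$ is bounded above and below in terms of $\alpha$. Together with Stirling's formula, this gives H2 for some $L_0=L_0(\alpha)$.

Now consider $\Pi_{K,\Delta}$ as $\Delta\to\infty$, with $K$ and $d$ fixed. The difference $p-K^{-1}\max_jg(\cdot-z_j)$ tends to zero uniformly. So $\tau\to\tau_0/K$, $V^\star\to KV_0$, and $v$ converges locally uniformly to the function in (13).

On any fixed ball around $z_j$, the radial derivative of $\log p$ at distance $s$ is $-s+o(1)$, uniformly. Polar coordinates then show that $v'$ also converges uniformly near $0$. Hence, for large $\Delta$, H2 holds with $L=2L_0$ on the range $0<t\le d\log L$.

For larger $t$, we have $v(t)\le e^t/(\tau V^\star)\le e^tL^d\le e^{Lt}$. The other three inequalities follow from monotonicity and $v\ge0$.

*Proof of Proposition 2.1.* Let $r$ be the common radius. A point $y$ is covered with probability $k(y)=1-(1-j(y))^M$, where

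$$j(y)=\mathsf G(\mathrm B(y,r))=g(y)\int_{\|u\|\le r}\cosh\langle y,u\rangle\,e^{-\|u\|^2/2}\,du.$$

As functions of $\|y\|$, $j$ is nonincreasing by Anderson's inequality, and $j/g$ is nondecreasing. The map $t\mapsto1-(1-t)^M$ is increasing, concave and zero at $0$. Hence $k$ is nonincreasing and $k/g$ is nondecreasing.

Let $\mathrm B(0,\rho')$ have Gaussian mass $1-\alpha/2$, and let $\theta$ be the value of $k/g$ on its boundary. Integrating $k$ outside this ball gives

$$\mathbb E\operatorname{vol}S(r)\ge\theta\alpha/2.$$

Suppose that $\theta\le e^{-2}/\tau_0$. Inside the ball, $k\le\min\{1,e^{-2}g/\tau_0\}$. Outside it, $k\le e^{-(\rho'^2-\rho^2)/2}\le e^{-c\sqrt d}$.

Let $\Psi$ be the distribution function of $\|G\|^2/2$, and let $\mathcal E$ be a standard exponential variable. Taylor's formula gives

$$\mathbb E\,\Pi(S(r))\le\mathbb E\,\Psi(\rho^2/2+\mathcal E-2)+e^{-c\sqrt d}\le1-\alpha-\Psi'(\rho^2/2)+\sup|\Psi''|+e^{-c\sqrt d}.$$

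For large $d$, the Gamma density satisfies $\Psi'(\rho^2/2)\ge c/\sqrt d$ and $\sup|\Psi''|\le C/d$. This contradicts the coverage assumption.

Therefore $\theta>e^{-2}/\tau_0$. By (13) and Stirling's formula, $\tau_0V_0\le C/\sqrt d$. Hence $\mathbb E\operatorname{vol}S(r)\ge c\sqrt d\,V_0$. ∎
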